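# On the Finite-Time Convergence of Actor-Critic without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for actor-critic algorithms usually pay polynomially for the smoothness of the objective, and most hold only up to the approximation error of the critic. The fastest ones also require a Lipschitz score function. We show that these costs can be avoided in finite average reward Markov decision processes. Under geometric mixing and a bounded continuous score, our algorithm finds $\theta$ with $\|\nabla J(\theta)\|^2\le\varepsilon$ from $\widetilde O(\varepsilon^{-3/2}\log(|\mathcal S||\mathcal A|))$ transitions of one trajectory. The bound contains no smoothness constant, no parameter dimension and no approximation error. The returned policy is at least as good as the initial one, and we prove that the exponent $3/2$ is optimal for this guarantee. The main tool is a critic that answers adaptively chosen tests to accuracy $\alpha$ from $\widetilde O(\alpha^{-2})$ samples, where existing methods use order $\alpha^{-3}$. This critic is computationally expensive, so we also give a polynomial-time variant whose sample complexity is linear in the dimension and polylogarithmic in the smoothness constant.

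## 1 Introduction

An actor-critic algorithm [Konda and Tsitsiklis, 2000] improves a parameterized policy along a gradient supplied by a learned evaluator. For the average reward $J$, Qiu et al. [2019, Theorem 4.6] proved that an actor driven by a linear TD(0) critic satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\lesssim\frac{\rho\Delta+\sigma^2}{\sqrt T}+G^2(\varepsilon_\mu+\varepsilon_\omega+\mathcal E_{\rm approx}).\tag{1}$$

Here $\rho$ is the Lipschitz constant of $\nabla J$, $\Delta$ is the initial gap, $\sigma^2$ bounds the gradient variance, and $G$ bounds the score. The terms $\varepsilon_\mu,\varepsilon_\omega$ are estimation errors of the critic, and $\mathcal E_{\rm approx}$ is its approximation error. Each iteration uses order $T$ transitions, so reaching $\varepsilon+O(\mathcal E_{\rm approx})$ takes $\widetilde O(\varepsilon^{-4})$ transitions. Throughout, $\varepsilon$ refers to the *squared* gradient norm.

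Later work lowered this count to $\widetilde O(\varepsilon^{-5/2})$ [Wu et al., 2020] and $\widetilde O(\varepsilon^{-2})$ [Chen and Zhao, 2023, Suttle et al., 2023]. Wang et al. [2024] removed the approximation error at the latter rate by using compatible features. Variance reduction gives $O(\varepsilon^{-3/2})$ episodes [Xu et al., 2020, Paczolay et al., 2026], and Dong et al. [2026] obtain the corresponding rate on one trajectory up to an error floor. These faster rates require smoothness of the policy itself, which (1) does not assume. Montenegro et al. [2025] gain more by reusing trajectories, under policy regularity and a uniform bound on the variance of importance weights.

If only the objective is smooth, black-box methods need order $\rho\Delta\sigma^2\varepsilon^{-2}$ stochastic gradients [Arjevani et al., 2023]. Paczolay et al. [2026] prove an analogue for black-box policy optimization. This suggests that $\varepsilon^{-2}$ is the limit under the hypotheses of (1). However, a learner knows its own policy class and can evaluate it on trajectories that it has never observed. We use this to pass that limit.

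**Main Contribution.** **(1)** Under a subset of the hypotheses of (1), we obtain sample complexity $\widetilde O(\varepsilon^{-3/2}\log(|\mathcal S||\mathcal A|))$, with no error floor and no dependence on $\rho$ or on the parameter dimension. The result also holds when $\nabla J$ is not Lipschitz. **(2)** We construct a critic whose data can be reused adaptively at the non-adaptive accuracy exponent. **(3)** We prove a lower bound with the same exponent $3/2$, for learners that know the policy class, observe the whole trajectory and must return a policy no worse than the initial one.

Our gradient estimator is a likelihood-ratio estimator in the style of Baxter and Bartlett [2001], reused within a trust region as in Schulman et al. [2015] and Metelli et al. [2018]. Keeping a model that changes only after a failed test is the idea of Hardt and Rothblum [2010], and counting short transcripts is due to Dwork et al. [2015] and Blum and Hardt [2015]. Testing vector means by scalar queries follows Feldman et al. [2017]. The new ingredient is the coupled hierarchy of models in §3.2, together with its potential function.

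## 2 Background

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, and rewards $|r(s,a,s')|\le r_{\max}$. The policy $\pi_\theta(a|s)$ is positive and differentiable in $\theta\in\mathbb R^m$. It induces a transition matrix $\mathsf K_\theta$ on states.

**Assumption 2.1.** *Every $\mathsf K_\theta$ is irreducible and aperiodic. Its stationary distribution is denoted by $d_\theta$.*

The objective $J(\theta)$ is the expected reward of one transition under $\pi_\theta$ from $s\sim d_\theta$. Put $\Delta=\sup_\theta J(\theta)-J(\theta_0)\le2r_{\max}$.

The learner knows $\mathcal S$, $\mathcal A$, the policy class, $r_{\max}$, and the bounds $\tau$ and $G$ of §4. It does not know the transitions or rewards, and it observes one trajectory without restarts.

We write $\|\cdot\|$ for the Euclidean norm. For a signed measure $M$ on a finite set and a scalar- or vector-valued function $f$, we write $M(f)=\sum_xM(x)f(x)$.

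## 3 Actor-Critic Algorithm

We start from the following standard identity.

**Theorem 3.1** (Policy Gradient Theorem; Sutton et al., 2000). *Let $u_j(s,a)=\mathbb E_\theta[r(s_j,a_j,s_{j+1})\mid s_0=s,a_0=a]-J(\theta)$ and $w_j(s)=\sum_a\nabla\pi_\theta(a|s)u_j(s,a)$. Then $\nabla J(\theta)=\sum_{j\ge0}d_\theta(w_j)$.*

Fix an accuracy $\varepsilon=\gamma^2\le G^2r_{\max}^2$ and a failure probability $\delta\in(0,1)$. For a sufficiently large absolute constant $C$, set

$$\Gamma=\tau+\frac{Gr_{\max}}\gamma+\log(|\mathcal S||\mathcal A|)+\frac1\delta,\qquad \iota=\lceil C\log\Gamma\rceil,$$

$$H=\lceil\tau\iota\rceil,\qquad R=\frac1{G\sqrt{2H\iota}},\qquad B=\frac{8r_{\max}}R,\qquad \alpha=\frac{\gamma}{16\iota B}.$$

In round $t$ the learner runs $\pi_{\theta_t}$. It stores $H$ consecutive transitions as a *window*

$$x=(s_0,a_0,\dots,s_{H-1},a_{H-1},y)\in\mathcal X:=(\mathcal S\times\mathcal A)^H\times\{\pm1\},$$

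where $y$ is a random sign with mean $r(s_{H-1},a_{H-1},s_H)/r_{\max}$. Let $P$ be the law of a window when $s_0\sim d_{\theta_t}$. For $\theta$ in the ball $\mathcal B_t=\{\theta:\|\theta-\theta_t\|\le R\}$, define

$$W_\theta=\prod_{i<H}\frac{\pi_\theta(a_i|s_i)}{\pi_{\theta_t}(a_i|s_i)},\qquad Z_\theta=\sum_{i<H}\nabla\log\pi_\theta(a_i|s_i),\qquad g_\theta=\operatorname{clip}_B(r_{\max}\,y\,W_\theta Z_\theta).$$

Here $\operatorname{clip}_B$ is projection onto the centered ball of radius $B$. The learner knows $g_\theta$ on all of $\mathcal X$, and $P(g_\theta)$ is close to $\nabla J(\theta)$.

The critic keeps a signed measure $M_0$ on $\mathcal X$ as a model of $P$. The actor ascends the gradient predicted by this model, and the critic then tests the outcome.

> **Algorithm 1** Actor-Critic with a Tested Critic
>
> For $t=0,1,\dots$:
>
> 1. Continue the trajectory under $\pi_{\theta_t}$. Collect $L$ batches of $n$ windows, discarding $H$ transitions before each window. Initialize the critic.
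> 2. **Actor Step:** Compute the path $\vartheta_0,\dots,\vartheta_b$ of §3.1.
> 3. **Critic Step:** Run Algorithm 2 on the path test (3). If $b<R/h$, also run it on $8\iota$ independent direction tests (4).
> 4. If line 3 caused an exchange on edge $0$, go back to line 2, keeping the data and the updated critic.
> 5. If $b<R/h$, **return** $\widehat\theta=\vartheta_b$. Otherwise set $\theta_{t+1}=\vartheta_b$.

### 3.1 Actor Step

Choose a stepsize $h>0$ such that $R/h$ is an integer and

$$\|\nabla J(\theta)-\nabla J(\theta')\|\le\gamma/8\quad\text{whenever }\theta,\theta'\in\mathcal B_t,\ \|\theta-\theta'\|\le h.\tag{2}$$

Lemma 4.3 shows that this choice needs no data. The size of $h$ affects computation only.

Start from $\vartheta_0=\theta_t$ and write $v(\theta)=M_0(g_\theta)$. While $i<R/h$ and $\|v(\vartheta_i)\|>\gamma/2$, set

$$e_i=v(\vartheta_i)/\|v(\vartheta_i)\|,\qquad \vartheta_{i+1}=\vartheta_i+he_i.$$

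Let $b$ be the number of steps taken. The path stays in $\mathcal B_t$.

A *test* is a function $q:\mathcal X\to[-1,1]$. However many steps the path has, its progress is checked by the single test

$$q_{\rm path}=\frac1{B\max\{b,1\}}\sum_{i<b}\langle g_{\vartheta_i},e_i\rangle.\tag{3}$$

If the actor stops early, its endpoint is checked by the direction tests

$$q_z=\operatorname{clip}_1\!\Big(\frac{\langle z,g_{\vartheta_b}\rangle}{\iota B}\Big),\qquad z\text{ uniform on }\{\pm1\}^m.\tag{4}$$

### 3.2 Critic Step

The tests depend on the data through $M_0$, so a plain empirical average may overfit. We therefore attach a correction to each batch and check it against the next batch. Put

$$p=\log|\mathcal X|,\qquad \kappa=\frac{\alpha}{L+1},\qquad \eta=\frac{\kappa}{12p},\qquad K=\frac{24p}{\kappa^2},\qquad n=\Big\lceil6K\log\frac{8QL}{\delta'}\Big\rceil.\tag{5}$$

Algorithm 1 uses $L=\iota$, $\delta'=e^{-\iota}$ and $Q=(\lfloor K\rfloor+1)(8\iota+1)$.

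Let $P_1,\dots,P_L$ be the empirical distributions of the batches, and let $P_0=0$. The critic parameters $\omega_0,\dots,\omega_L\in\mathbb R^{\mathcal X}$ start at zero. With $\Psi(\omega)=\frac12\|\omega\|_p^2$, the model at level $i$ is

$$M_i(q)=P_i(q)+\langle\nabla\Psi(\omega_i),q\rangle .$$

> **Algorithm 2** Processing a Test $q$
>
> While some $j\in\{0,\dots,L-1\}$ has $|M_{j+1}(q)-M_j(q)|>\kappa$:
>
> 1. Take the smallest such $j$, and let $\varsigma$ be the sign of $M_{j+1}(q)-M_j(q)$.
> 2. Make an *exchange on edge $j$*: $\ \omega_j\leftarrow\omega_j+\eta\varsigma q,\quad \omega_{j+1}\leftarrow\omega_{j+1}-\frac12\eta\varsigma q$.

Because of the factor $\frac12$, all exchanges increase one potential in which level $j$ has weight $2^j$. Exchanges on high edges are therefore rare, and the last batch stays accurate.

## 4 Theoretical Results

**Assumption 4.1** (Geometric Mixing). *For some $\tau\ge2$ and all $s,\theta,i$, we have $d_{TV}(\mathsf K_\theta^i(s,\cdot),d_\theta)\le2e^{-i/\tau}$.*

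Qiu et al. assume a bound of the form $C_{\rm mix}\beta^i$. Since total variation is at most one, their bound implies ours with $\tau=\max\{2,\max\{1,\log_2C_{\rm mix}\}/\log(1/\beta)\}$.

**Assumption 4.2** (Bounded Score). *We have $\|\nabla\log\pi_\theta(a|s)\|\le G$ for all $\theta,s,a$. In addition, at least one of the following holds: **(a)** the score is continuous in $\theta$; **(b)** $\nabla J$ is $\rho$-Lipschitz for some known $\rho$.*

Alternative (b) is the setting of (1). Alternative (a) places no quantitative restriction on smoothness.

**Lemma 4.3** (Gradient Bias). *Under Assumptions 2.1, 4.1 and 4.2, $\|P(g_\theta)-\nabla J(\theta)\|\le\gamma/32$ on $\mathcal B_t$. A stepsize satisfying (2) can be chosen without observing the MDP.*

The proof is in Supplementary Material §A. The next theorem applies to any distribution on a finite set.

**Theorem 4.4** (Accuracy of the Critic). *Let $P$ be a distribution on a finite set $\mathcal X$ with $\log|\mathcal X|\ge2$. Let $\alpha,\delta'\in(0,1)$, let $L,Q$ be positive integers, define the parameters by (5), and suppose that $2^L>K$. Draw the $Ln$ samples independently from $P$.*

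*Run Algorithm 2 on at most $Q$ tests, each determined by an independent random seed and the earlier exchanges on edge $0$. With probability at least $1-\delta'$:*

1. *there are at most $K$ exchanges on edge $0$ in total;*
2. *whenever the processing of a test $q$ ends, $|M_0(q)-P(q)|\le\alpha$.*

The proof is in §B. We note two points.

- **Sample size:** One can take $L=O(\log(p/\alpha))$. The total is then $O(\alpha^{-2}L^3\log|\mathcal X|\log(QL/\delta'))$ samples.
- **Comparison:** Bassily et al. [2016] use $\widetilde O(\alpha^{-3}\sqrt{\log|\mathcal X|}\log Q)$ samples. That bound would give only $\varepsilon^{-2}$ below. Lyu and Talwar [2025] show that it is tight for mechanisms that are accurate on both the sample and the population. Our critic need not be accurate on the sample.

We can now state the main result.

**Theorem 4.5** (Convergence of the Actor-Critic Algorithm). *Let Assumptions 2.1, 4.1 and 4.2 hold, and let $0<\varepsilon\le G^2r_{\max}^2$. From any initial state, with probability at least $1-\delta$, Algorithm 1 returns $\widehat\theta$ with*

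$$\|\nabla J(\widehat\theta)\|^2\le\varepsilon\qquad\text{and}\qquad J(\widehat\theta)\ge J(\theta_0).\tag{6}$$

*On this event it runs at most $T=1+4\Delta/(\gamma R)$ policies, and its total number of transitions is*

$$N=\widetilde O\left(\Big(1+\frac{\Delta G\sqrt\tau}{\sqrt\varepsilon}\Big)\frac{\tau^3G^2r_{\max}^2\log(|\mathcal S||\mathcal A|)}{\varepsilon}\right).\tag{7}$$

*Here $\widetilde O$ hides only an absolute constant and a fixed power of $\iota$.*

The proof is in §C. The theorem compares with (1) as follows.

- **Convergence rate:** The squared gradient norm is $\widetilde O(N^{-2/3})$ after $N$ transitions. The rate of (1) is $\widetilde O(N^{-1/4})$, and the black-box limit for a smooth objective is $N^{-1/2}$.
- **Error terms:** No approximation error remains. No feature, eigenvalue or variance condition is assumed.
- **Smoothness and dimension:** Neither $\rho$ nor $m$ appears in (7), even inside a logarithm.
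- **Policy changes:** The guarantee holds for the returned policy with high probability, and only $\widetilde O(\varepsilon^{-1/2})$ policies are ever run.
- **Costs:** The result concerns a new critic and does not improve the analysis of TD(0). It needs an upper bound on $\tau$ and pays a factor $\log(|\mathcal S||\mathcal A|)$. The critic sums over $\mathcal X$, so its running time is exponential in $H$.

The computational cost can be traded for a factor of $m$.

**Proposition 4.6** (Polynomial-Time Variant). *Let Assumptions 2.1, 4.1 and 4.2(b) hold, and replace $\log(|\mathcal S||\mathcal A|)$ in $\Gamma$ by $m+\rho/(G\gamma)$. A variant of Algorithm 1 satisfies Theorem 4.5 with $m\tau^2$ in place of $\tau^3\log(|\mathcal S||\mathcal A|)$ in (7). It uses $\operatorname{poly}(\Gamma)$ arithmetic operations and evaluations of the policy and its score.*

The proof is in §D. Finally, no bound that is polylogarithmic in $|\mathcal S||\mathcal A|$ can guarantee (6) with a smaller power of $1/\varepsilon$.

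**Theorem 4.7** (Lower Bound). *There is an absolute constant $c$ such that the following holds for all sufficiently small $\varepsilon$. There are a policy class and a family of MDPs satisfying Assumptions 2.1, 4.1 and both alternatives of 4.2, with*

$$|\mathcal S|=\tau=2,\qquad G=\rho=r_{\max}=1,\qquad m+\log|\mathcal A|\le\log^c(1/\varepsilon).$$

*For every learner that uses at most $\varepsilon^{-3/2}/\log^c(1/\varepsilon)$ transitions, there is an MDP in the family on which it achieves (6) with probability at most $1/5$. The learner may choose its actions arbitrarily.*

The proof is in §E. We do not claim that the dependence of (7) on $\tau$ or on $\log(|\mathcal S||\mathcal A|)$ is optimal.

# Supplementary Material

We use two published inequalities.

**(F1)** [Pinelis, 1994]. A sum of $k$ martingale differences in a Hilbert space, each of norm at most $a$, has norm at least $u$ with probability at most $2\exp(-u^2/(2ka^2))$.

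**(F2)** [Dümbgen et al., 2010]. For $p\ge2$, the function $\Psi=\frac12\|\cdot\|_p^2$ satisfies $\Psi(\omega+f)\le\Psi(\omega)+\langle\nabla\Psi(\omega),f\rangle+\frac{p-1}2\|f\|_p^2$.

For $p=\log|\mathcal X|$ we have $\|f\|_\infty\le\|f\|_p\le e\|f\|_\infty$. The last term of (F2) is therefore at most $4p\|f\|_\infty^2$.

In Algorithm 1, the quantities $H,K,n,1/\kappa$ and $T\le1+B/\gamma$ are bounded by a fixed polynomial in $\Gamma$ and $\iota$. We can thus fix the absolute constant $C$ so that

$$63Gr_{\max}He^{-\iota}\le\frac\gamma{32},\qquad 2^\iota>K,\qquad \frac{32}{\kappa}e^{-\iota^2/2}\le\frac\alpha{16},\qquad T(2Ln+K+2)e^{-\iota}\le\delta.\tag{8}$$

## A Proof of Lemma 4.3

Let $\mathbb E_\theta$ denote expectation over a window that starts from $d_{\theta_t}$ and follows $\pi_\theta$. Change measure and use $\sum_a\nabla\pi_\theta(a|s)=0$ to get

$$P(r_{\max}yW_\theta Z_\theta)=\mathbb E_\theta[r_{\max}yZ_\theta]=\sum_{i<H}(d_{\theta_t}\mathsf K_\theta^i)(w_{H-1-i}).$$

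**Mixing error.** We have $|u_0|\le2r_{\max}$, and $|u_j|\le4r_{\max}e^{-(j-1)/\tau}$ for $j\ge1$. Since $\tau\ge2$, it follows that $\|w_j(s)\|\le7Gr_{\max}e^{-j/\tau}$.

Replacing $d_{\theta_t}\mathsf K_\theta^i$ by $d_\theta$ changes each summand by at most $28Gr_{\max}e^{-(H-1)/\tau}$. The terms $j\ge H$ of Theorem 3.1 have total norm at most $7\tau Gr_{\max}e^{-(H-1)/\tau}$. The unclipped estimator therefore has bias at most $60Gr_{\max}He^{-\iota}$.

**Clipping error.** Under $\mathbb E_\theta$, the scores are martingale differences. By (F1), $\|Z_\theta\|>1/R$ has probability at most $2e^{-\iota}$.

Write $\log W_\theta=\sum_i\ell_i$, where $|\ell_i|\le GR\le1$. Given the history through $s_i$, we have $\mathbb E_\theta e^{-\ell_i}=1$. Hence $\mathbb E_\theta\ell_i\le\mathbb E_\theta\ell_i^2\le G^2R^2$. Since $HG^2R^2=1/(2\iota)$, the Azuma–Hoeffding inequality shows that $W_\theta>e^2$ has probability at most $e^{-\iota}$.

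No clipping occurs outside these two events, and always $\|Z_\theta\|\le GH$. By the same change of measure, clipping moves the mean by at most $3Gr_{\max}He^{-\iota}$. The first claim now follows from (8).

**Stepsize.** In case (b), take $h\le\gamma/(8\rho)$. In case (a), the finitely many known maps $\theta\mapsto g_\theta(x)$ are uniformly continuous on $\mathcal B_t$. Choose $h$ so that each varies by at most $\gamma/16$ over distance $h$. Then $\nabla J$ varies by at most $\gamma/16+2\gamma/32=\gamma/8$. In both cases, decrease $h$ until $R/h$ is an integer. ∎

## B Proof of Theorem 4.4

We analyze an *ideal run* with one extra level $M_{L+1}=P$ and one extra edge $L$. An exchange on edge $L$ changes only $\omega_L$. We will show that, with high probability, this edge is never used.

Let $k_j$ be the number of exchanges made so far on edge $j$, and define

$$\Sigma=\sum_{j=0}^L2^jk_j,\qquad \Phi=\sum_{i=0}^L2^i\big[(P-P_i)(\omega_i)-\Psi(\omega_i)\big].$$

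**Step 1: Every exchange increases $\Phi$.** The derivative of $\Phi$ with respect to $\omega_i$ in direction $q$ is $2^i(P-M_i)(q)$. An exchange on edge $j$ thus has first-order effect

$$\eta\varsigma2^j\big[(P-M_j)(q)-(P-M_{j+1})(q)\big]=\eta2^j|M_{j+1}(q)-M_j(q)|>2^j\eta\kappa.$$

This includes $j=L$, because $P-M_{L+1}=0$. By (F2), the second-order loss is at most $4p\eta^2(2^j+2^{j+1}/4)=6p\eta^22^j$. The net gain is at least $2^j\kappa^2/(24p)=2^j/K$. Since $\Phi$ starts at zero,

$$\Phi\ge\Sigma/K\quad\text{at all times}.\tag{9}$$

Each bracket in $\Phi$ is at most $2\|\omega_i\|_\infty-\frac12\|\omega_i\|_\infty^2\le2$. So both the real and the ideal run make finitely many exchanges, whatever the data.

**Step 2: Each $\omega_i$ has a short description.** Fix $i\in\{1,\dots,L\}$. Condition on the seed and on all batches except batch $i$. For each exchange on edge $i-1$ or $i$, record the index of the test, the edge and the sign. There are at most $(4Q)^k$ records of length $k$.

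We claim that the current record determines $\omega_i$ without further knowledge of batch $i$. Three observations give this.

- Decisions on edges $0,\dots,i-2$ use only $P_0,\dots,P_{i-1}$ and $\omega_0,\dots,\omega_{i-1}$.
- Exchanges on edges $i,\dots,L$ do not change $\omega_0,\dots,\omega_{i-1}$.
- Edge $i-1$ is used only when no lower edge exceeds the threshold.

Given a test, we can therefore replay the evolution of $\omega_0,\dots,\omega_{i-1}$. Run the lower edges until they stop, apply the next recorded exchange on edge $i-1$ for that test, and repeat. For a completed test, this recovers all its exchanges on edge $0$, and hence the next test. By induction we recover every test named in the record. Finally, $\omega_i$ is the sum of $\eta\varsigma q$ over the recorded exchanges on edge $i$, minus half the corresponding sum on edge $i-1$. This proves the claim.

Thus, whenever $k_{i-1}+k_i=k$, the function $\omega_i$ lies in a set of at most $(4Q)^k$ functions that does not depend on batch $i$.

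**Step 3: An upper bound on $\Phi$.** Let $\ell=\log(8QL/\delta')$. For a fixed $f$, Hoeffding's inequality gives

$$\Pr\Big[(P-P_i)(f)>\|f\|_\infty\sqrt{2k\ell/n}\Big]\le e^{-k\ell}.$$

Take a union bound over $i$, over $k\ge1$ and over the sets from Step 2. The failure probability is at most $L\sum_{k\ge1}(4Qe^{-\ell})^k\le\delta'$. Outside this event, at all times and for all $i\ge1$,

$$(P-P_i)(\omega_i)-\Psi(\omega_i)\le\|\omega_i\|_\infty\sqrt{\frac{2(k_{i-1}+k_i)\ell}{n}}-\frac12\|\omega_i\|_\infty^2\le\frac{(k_{i-1}+k_i)\ell}{n}.$$

This also holds when $k_{i-1}+k_i=0$, since then $\omega_i=0$. At level zero, $P(\omega_0)-\Psi(\omega_0)\le\frac12$. Summing with weights $2^i$ and using $n\ge6K\ell$ gives

$$\Phi\le\frac12+\frac{3\ell}{n}\Sigma\le\frac12+\frac{\Sigma}{2K}.\tag{10}$$

**Step 4: Conclusion.** By (9) and (10), $\Sigma\le K$ at all times. In particular $k_0\le K$, and $k_L=0$ because $2^L>K$. The ideal run therefore coincides with the real run. When the processing of $q$ ends, all $L+1$ adjacent differences are at most $\kappa$. Hence $|M_0(q)-P(q)|\le(L+1)\kappa=\alpha$. ∎

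## C Proof of Theorem 4.5

Fix a round and condition on the past. Each window follows $H$ discarded transitions, so its conditional law is within total variation $2e^{-\iota}$ of $P$. We may therefore treat the windows as independent samples from $P$, at a cost of $2Ln\,e^{-\iota}$ in probability.

Call one execution of lines 2–3 a *trial*. A trial is *accepted* if it causes no exchange on edge $0$. The actor sees the data only through $M_0$, so Theorem 4.4 applies to the first $Q$ tests, with the vectors $z$ as the seed. Except with probability $e^{-\iota}$, one of the first $\lfloor K\rfloor+1$ trials is accepted. The model $M_0$ does not change during that trial, so all its tests satisfy

$$|(P-M_0)(q)|\le\alpha.\tag{11}$$

**Step 1: An accepted path makes progress.** If $b\ge1$, then $M_0(q_{\rm path})>\gamma/(2B)$ by construction. Combine (11), the bound $B\alpha\le\gamma/16$ and Lemma 4.3 to get

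$$\frac1b\sum_{i<b}\langle\nabla J(\vartheta_i),e_i\rangle\ge\frac\gamma2-\frac{3\gamma}{32}.$$

The mean value theorem and (2) now give

$$J(\vartheta_b)-J(\theta_t)\ge bh\Big(\frac\gamma2-\frac{3\gamma}{32}-\frac\gamma8\Big)\ge\frac{bh\gamma}4.\tag{12}$$

This is also true for $b=0$.

**Step 2: An accepted early stop is nearly stationary.** Consider a trial with $b<R/h$ that begins after at most $K$ exchanges on edge $0$. Condition on everything before its directions are drawn, and let $M_0$ be the model used by the actor.

The dual norm of $\nabla\Psi(\omega_0)$ is $\|\omega_0\|_p$, so

$$|M_0(f)|\le\|\omega_0\|_p\|f\|_p\le e^2\eta K\|f\|_\infty\le(15/\kappa)\|f\|_\infty.$$

Hence $\|P-M_0\|_1\le16/\kappa$.

Put $f=g_{\vartheta_b}/B$ and $D=(P-M_0)(f)$. Suppose that $\|D\|>4\iota\alpha$. For a random sign vector, $\mathbb E\langle z,D\rangle^4\le3\|D\|^4$. The Paley–Zygmund inequality therefore gives $|\langle z,D\rangle|\ge\|D\|/2$ with probability at least $3/16$.

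Since $\|f(x)\|\le1$, Hoeffding's inequality gives, for every $x$,

$$\mathbb E_z|\langle z,f(x)\rangle-\iota q_z(x)|\le\int_\iota^\infty2e^{-u^2/2}\,du\le2e^{-\iota^2/2}.$$

By (8) and Markov's inequality, $|\langle z,D\rangle-\iota(P-M_0)(q_z)|\le\alpha$ with probability at least $15/16$. With probability at least $1/8$ both events occur, and then $q_z$ violates (11). The probability that all $8\iota$ directions satisfy (11) is at most $(7/8)^{8\iota}\le e^{-\iota}$.

Take a union bound over the trials. Except with probability $(K+1)e^{-\iota}$, an accepted early stop has $B\|D\|\le4\iota\alpha B=\gamma/4$. In that case,

$$\|\nabla J(\vartheta_b)\|\le\|v(\vartheta_b)\|+\frac\gamma4+\frac\gamma{32}\le\gamma.$$

**Step 3: Counting.** A round fails with conditional probability at most $(2Ln+K+2)e^{-\iota}$. By (8), with probability at least $1-\delta$ none of the first $\lfloor T\rfloor$ rounds fails.

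On this event, (12) shows that each round that does not return increases $J$ by at least $\gamma R/4$. Since $\lfloor T\rfloor\gamma R/4>\Delta$, one of these rounds returns. Steps 1 and 2 then give (6).

Each round uses $2HLn$ transitions. We have $p=O(H\log(|\mathcal S||\mathcal A|))$ and $\kappa^{-2}=O(\iota^5HG^2r_{\max}^2/\varepsilon)$, and also $n=O(K\iota)$. Therefore

$$2HLn=O\big(\iota^{10}\tau^3G^2r_{\max}^2\log(|\mathcal S||\mathcal A|)/\varepsilon\big).$$

Multiplying by $T=O(1+\iota\Delta G\sqrt{\tau/\varepsilon})$ proves (7). ∎

## D Proof of Proposition 4.6

For $\theta\in\mathcal B_t$, obtain $\bar\theta$ by rounding each coordinate of $\theta-\theta_t$ toward zero to a multiple of $\gamma/(32\rho\sqrt m)$. Then $\bar\theta\in\mathcal B_t$ and $\|\bar\theta-\theta\|\le\gamma/(32\rho)$. The number of rounded points is at most $(1+64\rho R\sqrt m/\gamma)^m=e^{O(m\iota)}$.

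In each round, collect $n'=O(m\iota B^2/\varepsilon)$ windows. Let $v(\theta)$ be the empirical mean of $g_{\bar\theta}$. Run the actor once with $h=R/\lceil8\rho R/\gamma\rceil$, and omit the tests.

Use the coupling from §C, then (F1) and a union bound. With probability at least $1-(2n'+1)e^{-\iota}$, all these empirical means are within $\gamma/32$ of their expectations. By Lemma 4.3 and smoothness, $\|v(\theta)-\nabla J(\theta)\|\le3\gamma/32$ throughout $\mathcal B_t$.

Thus (12) holds, and an early stop has gradient norm at most $\gamma$. Step 3 of §C applies with $2Hn'$ transitions per round. Each round has at most $\lceil8\rho R/\gamma\rceil$ actor steps, each making one pass over the windows. ∎

## E Proof of Theorem 4.7

We hide a long ascending path, following the general approach of Vavasis [1993] and Arjevani et al. [2023]. The path has $k$ sections. Entering a section requires a random key, and the preceding section reveals that key only through a reward signal of size $O(1/k)$. Notation in this section is local, and $k$ is a large integer.

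**Step 1: The reward function.** Let $\nu=\lceil6\log_2k\rceil$, $m=2\nu+1$ and $\lambda=1/(1000k)$. Write $z=(t,x)$ with $x=(x^0,x^1)\in\mathbb R^\nu\times\mathbb R^\nu$, and put $x^{[j]}=x^{j\bmod2}$.

Fix $u_0\in\{\pm10\}^\nu$, and draw keys $u_1,\dots,u_k$ independently and uniformly from this set. Let $t_j=100j$, let $I_j=[t_j,t_{j+1}+2]$ for $0\le j<k$, and let $I_k=[t_k,\infty)$. Define

$$D_j(z)=\|x^{[j]}-u_j\|_\infty-\tfrac12\operatorname{dist}(t,I_j),\qquad V(z)=\max\Big\{0,\max_{1\le j\le k}\min\{t-t_j,D_j(z)-5\}\Big\},$$

$$F^+(z)=\lambda\Big(t-\max_{0\le j\le k}D_j(z)\Big),\qquad F^-(z)=-\lambda\big(|t|+\max\{\|x\|_\infty,12\}+10\big),$$

$$F=\max\{-1,\ F^-,\ \min\{F^+,1\}-V\}.$$

Then $F^-\le F^+$ and $|F|\le1$. The function $F$ is piecewise affine and $2$-Lipschitz in the sup norm. Wherever $V\ge2$, it equals $\max\{-1,F^-\}$, which does not depend on the keys.

Say that $z$ *finds* $u_j$ if $t\in I_j$ and $x^{[j]}$ has the same coordinate signs as $u_j$.

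**Step 2: The MDP and the policy.** Let $\mathcal S=\{\pm1\}$ and $\mathcal A=(k^{-2}\mathbb Z\cap[-1000k,1000k])^m$. After action $a$, the next state has mean $F(a)/2$, whatever the current state. The reward is the next state.

Let $[z]$ denote the nearest action to $z$, and put $\ell=\lceil\log|\mathcal A|\rceil=O(\log^2k)$. Let $\zeta$ have density $\varphi(\zeta)\propto\prod_i(1-\zeta_i^2)_+^\ell$. In both states use

$$\pi_\theta(a)=\tfrac12\big(p_\theta(a)+|\mathcal A|^{-1}\big),\qquad p_\theta(a)=\Pr([\theta+\zeta]=a),\qquad \theta_0=0.$$

The chain is irreducible and mixes in one step. Also $J(\theta)=\frac14\mathbb EF([\theta+\zeta])+\text{const}$.

Since $\int_{-1}^1(1-v^2)^\ell dv\ge2/(\ell+1)$, each coordinate of $\nabla\log\varphi(\zeta)$ has $L^\ell$ norm at most $4\ell$. Hölder's inequality gives

$$\|\nabla p_\theta(a)\|\le4m\ell\,p_\theta(a)^{1-1/\ell}\le4em\ell\big(p_\theta(a)+|\mathcal A|^{-1}\big).$$

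So the score is continuous and bounded by $4em\ell$. The first and second derivatives of $\varphi$ have $L^1$ norms polynomial in $m$ and $\ell$. Hence $\nabla J$ is $\operatorname{polylog}(k)$-Lipschitz.

**Step 3: A successful output finds the last key.** We show that if $J(\theta)\ge J(0)$ and $[\theta]$ does not find $u_k$, then

$$\|\nabla J(\theta)\|\ge\lambda/(32\sqrt m).\tag{13}$$

We have $F\ge-23\lambda$ on $[-1,1]^m$. So some action $a=(t,x)$ within sup distance $2$ of $[\theta]$ has $F(a)\ge-23\lambda$.

Suppose that $t\ge t_k+4$. Then $\max\{-1,F^-(a)\}<-23\lambda$, so $V(a)<2$ and $\|x^{[k]}-u_k\|_\infty<7$. This would make $[\theta]$ find $u_k$. Hence $t<t_k+4$.

The indices $j=0,1$ give $\max_jD_j\ge\|x\|_\infty-|t|/2-60$ at every point. Since $F^+(a)\ge-23\lambda$, we obtain $\|x\|_\infty+|t|/2\le2t_++83$, and so $\|x\|_\infty+|t|\le500k$. The cube $\mathcal Z=\theta+[-1,1]^m$ therefore lies inside the action box. On this cube $F^->-1$ and $F^+<1$, so $F=\max\{F^-,F^+-V\}$.

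We next find a direction $w$ with $\|w\|_\infty\le1$ along which $F$ increases at rate at least $\lambda/4$ throughout $\mathcal Z$. If $V=0$ on $\mathcal Z$, then $F=F^+$ there, and the positive $t$ direction has rate at least $\lambda/2$.

Otherwise, $t>0$ and $\max_jD_j>2$ throughout $\mathcal Z$, because each $D_j$ varies by at most $3$ on the cube. For each parity $b\in\{0,1\}$, let $j_b$ be an index of that parity whose interval is nearest to the time coordinate of $\theta$. Set

$$w_t=-\tfrac12,\qquad w^b_i=-\operatorname{sign}(\theta^b_i-u_{j_b,i}).$$

Take a point of $\mathcal Z$, an index $j$ of parity $b$ with $D_j>2$, and a coordinate $i$ attaining $\|x^b-u_j\|_\infty$. We check that $w_i^b$ points from $x^b_i$ toward $u_{j,i}$.

- If $j=j_b$, this holds because $|x_i^b-u_{j,i}|>2$ and $|x^b_i-\theta^b_i|\le1$.
- If $j\ne j_b$, then $\operatorname{dist}(t,I_j)\ge48$, since intervals of equal parity are at least $98$ apart. Thus $|x_i^b-u_{j,i}|>26$. The numbers $x_i^b-u_{j,i}$ and $\theta_i^b-u_{j_b,i}$ differ by at most $21$, so they have the same sign.

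Every $D_j$ exceeding $2$ therefore decreases along $w$ at rate at least $3/4$. It follows that $F^+$ increases at rate at least $\lambda/4$ and that $V$ does not increase. Coordinates of $x$ with magnitude at least $12$ move toward zero, so $F^-$ increases at rate at least $\lambda/2$. Thus $w$ has the required property.

Averaging over the cube gives $\|\nabla_\theta\mathbb EF(\theta+\zeta)\|\ge\lambda/(4\sqrt m)$. Rounding to the grid changes this gradient by at most $2k^{-2}\|\nabla\varphi\|_{L^1}=o(\lambda/\sqrt m)$. This proves (13).

**Step 4: Finding the last key takes order $k^3$ actions.** For $0\le j<k$, define $F_j$ as follows.

- If $t\ge t_{j+1}+2$, let $F_j=\max\{-1,F^-\}$.
- Otherwise, use the formula for $F$ with indices at most $j+1$, and replace the last term $\min\{t-t_{j+1},D_{j+1}-5\}$ of $V$ by $t-t_{j+1}$.

Put $F_k=F$. The function $F_j$ does not depend on keys beyond $u_{j+1}$, and changing $u_{j+1}$ changes it by at most $20\lambda$.

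If $z$ finds none of $u_{j+1},\dots,u_k$, then $F(z)=F_j(z)$. Indeed, for $t\ge t_{j+1}+2$, some $i\ge j+1$ has $t\in I_i$ and $t\ge t_i+2$. Then $D_i\ge10$, so $V\ge2$. For smaller $t$, each $i\ge j+2$ has $t<t_i$ and $D_i\le D_{i-2}$, so these indices are irrelevant. The replaced term matters only when $t>t_{j+1}$, and there $D_{j+1}-5\ge5>t-t_{j+1}$.

Now consider a modified game with a counter $j$, initially zero. If an action finds $u_{j+1}$, the counter increases by one. The response then has mean $F_j(a)/2$ for the current value of $j$. Let $M=\lfloor k^2/10\rfloor$, and allow at most $kM/2$ actions, counting $[\widehat\theta]$ as a final action.

The real and modified games can be coupled until an action finds a key beyond $u_{j+1}$. In the modified game those keys are independent of the history. This event therefore has probability at most $k^2M2^{-\nu}\le k^{-2}$.

When the counter reaches $j$, and before the response, $u_{j+1}$ is uniform and independent of the history. Condition on that history and on the earlier keys. Compare $M$ responses generated by $F_j$ with responses in which $u_{j+1}$ is replaced by a fixed vector.

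The two response means lie in $[-\frac12,\frac12]$ and differ by at most $10\lambda$. Each response thus contributes at most $134\lambda^2$ to the relative entropy. By the chain rule and Pinsker's inequality, the two joint laws of key and transcript are within total variation $0.003$. Under the second law, the next $M$ actions find $u_{j+1}$ with probability at most $M2^{-\nu}$.

So each stage ends within $M$ actions with conditional probability at most $1/20$. Completing all $k$ stages within $kM/2$ actions requires at least $k/2$ such short stages. By Markov's inequality, this has probability at most $1/10$. In the real game, $[\widehat\theta]$ therefore finds $u_k$ with probability at most $1/10+k^{-2}\le1/5$. The same bound holds for some fixed choice of keys.

**Step 5: Scaling.** Rescale $\theta$ by a factor $\operatorname{polylog}(k)$ so that $G,\rho\le1$. The bound (13) becomes $1/(k\operatorname{polylog}k)$. It exceeds $\sqrt\varepsilon$ for a choice $k=\varepsilon^{-1/2}/\operatorname{polylog}(1/\varepsilon)$. The budget $kM/2-1$ is then $\varepsilon^{-3/2}/\operatorname{polylog}(1/\varepsilon)$, as claimed. ∎
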